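# Tuning the Learning Rate in Q-Learning by Nash Equilibrium: A Sharp Barrier at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**
Two Q-learners play a game repeatedly. Each chooses a constant learning rate, possibly at random, and is paid its long-run average reward. We determine how close to equilibrium these choices can be brought. The gain from deviating can always be reduced to about one half of the payoff range, and we prove that one half is optimal. If arbitrarily small rates are allowed, the lower bound already holds in the 2×2 volunteer's dilemma, under both ε-greedy and Boltzmann exploration. Under ε-greedy exploration it also holds on every nondegenerate compact interval of rates in (0,1), in a game whose episodes have at most three steps. For Boltzmann exploration on such an interval, an exact equilibrium always exists.

## 1 - Introduction

Q-learning (Watkins & Dayan, 1992) revises a table of action values by the rule

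$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big[r+\gamma\max_{a'}Q(s',a')\big].\tag{1}$$

Bonsu (2024) proposes to select the learning rate α through a game in which each of two players picks a rate. Theorem 2 of that paper asserts that an approximate Nash equilibrium exists, without an upper bound on the error, and the recommended rate is read off from the case of zero error. The paper then singles out the interval $[1/\sqrt2,\sqrt3/2]$ as stable and suggests an extension to multi-agent systems.

Each payoff in that game depends on only one of the two rates. We ask what error can be guaranteed once the rates interact, because the two learners share an environment. On a finite grid of rates, Nash's theorem supplies a mixed equilibrium. We show that a rate off the grid can gain almost half of the payoff range, however fine the grid is. Confining the rates to $[1/\sqrt2,\sqrt3/2]$ does not prevent this.

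The closest earlier result known to us is that of Carissimo, Nagler and Nax (2025). Their simulations of a congestion game find no symmetric pure equilibrium in learning rates, with a very small rate as a profitable deviation. Our results are proofs, exclude asymmetric, mixed and approximate equilibria, and reach the optimal constant. Bowling and Veloso (2004) show that equilibria can disappear when the players' sets of policies are restricted. Here every mixture of rates is allowed.

Several ideas are borrowed:

- The upper bound is the argument of Daskalakis, Mehta and Papadimitriou (2009).
- An advantage for the slower adapter is known in evolutionary biology as the Red King effect (Bergstrom & Lachmann, 2003). We establish one for Q-learning by comparing escape costs, in the spirit of Kandori, Mailath and Rob (1993).
- Our second construction imitates the classical discontinuous games without a value (Ville, 1938; Sion & Wolfe, 1957). It detects a learner's rate through the hot stove effect (Denrell & March, 2001).
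- The positive result uses the contraction method of Norman (1968).

The main contributions are the two lower bounds, Theorems 2 and 3.

## 2 - Key Definitions

1. Episodic Game:
   - There are two players and finitely many states and actions. Each episode starts from a fixed distribution. The state and the two actions determine the joint law of two bounded rewards and the next state, which may be terminal. Each state has an integer depth that strictly increases along transitions. A player's *return* is the sum of its rewards in an episode.

2. Learners:
   - Each player keeps a table indexed by states and its own actions. The table starts at zero and is updated by (1) after every step, with $\gamma\in[0,1]$ and terminal value zero. Player 1 uses rate α and player 2 uses rate β.

3. Exploration:
   - The *greedy* action is the one of largest value, with ties broken in a fixed order.
   - An *ε-greedy* player chooses uniformly among all actions with probability $\varepsilon\in(0,1)$, and greedily otherwise.
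   - A *Boltzmann* player chooses $a$ with probability proportional to $e^{\tau Q(s,a)}$, where $\tau>0$.
   - Both players use the same rule and randomize independently.

4. Learning-Rate Game:
   - The players choose α and β from an interval $I\subseteq(0,1]$. Let $U_i^N(\alpha,\beta)$ be player $i$'s expected average return over the first $N$ episodes. Its payoff is the bounded Borel function $u_i=\liminf_N U_i^N$. A mixed strategy is a Borel probability measure on $I$, from which the rate is drawn once. Payoffs extend to mixed strategies by integration.

5. δ-Nash Equilibrium:
   - This is a pair of mixed strategies from which neither player can gain more than δ by deviating.

6. Defect:
   - Let $L=\max_i(\sup u_i-\inf u_i)$ be the payoff range. The *defect* is the infimum of $\delta/L$ over all δ for which a δ-Nash equilibrium exists. It is zero if $L=0$.

## 3 - Theorem 1: Every learning-rate game has defect at most 1/2.

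Proof:
Fix $\eta>0$ and any $\alpha_0\in I$. Let $\beta_0$ be within η of a best reply to $\alpha_0$, and let $\alpha_1$ be within η of a best reply to $\beta_0$. Player 1 mixes $\alpha_0$ and $\alpha_1$ equally, and player 2 plays $\beta_0$. Any deviation gains at most η on one of the two equally likely outcomes and at most $L$ on the other. So the pair is an $(L+\eta)/2$-Nash equilibrium. ∎

Both lower bounds use the following criterion.

**Lemma 1:** Suppose that $\limsup_N(U_1^N+U_2^N)\le S$ for every pair of rates. Suppose also that, against every mixed strategy of its opponent, each player's supremal payoff is at least $W$. Then no δ-Nash equilibrium exists for $\delta<W-S/2$. Moreover, each fixed pair of mixed strategies fails to be a δ-Nash equilibrium for the payoffs $U^N$ for all large $N$.

Proof:
Under any pair of mixed strategies some player receives at most $S/2$, which gives the first claim. For the second, fix for each player a deviation with payoff greater than $W-\eta$. By Fatou's lemma, for all large $N$ both deviations earn more than $W-\eta$ under $U^N$, while the original payoffs sum to less than $S+\eta$. Take η small. ∎

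## 4 - Theorem 2: If arbitrarily small rates are allowed, 2×2 games have defect arbitrarily close to 1/2.

### 4.1 - Game Setup

Each episode is one round of the volunteer's dilemma (Diekmann, 1985), so γ plays no role. A player either holds out (H) or yields (Y).

| | H | Y |
|---|---|---|
| **H** | $0,\,0$ | $1,\,c$ |
| **Y** | $c,\,1$ | $c,\,c$ |

The precise claim is as follows. *Let $\eta>0$ and assume one of these conditions:*

*(a) $0<c\le1/4$, and the players are ε-greedy with ε small enough in terms of $c$ and η;*

*(b) $0<c\le1/30$, and the players are Boltzmann with τ large enough in terms of $c$ and η.*

*Then*

$$\liminf_{\alpha\downarrow0}u_1(\alpha,\beta)\ge1-\eta\qquad\text{for every }\beta\in(0,1].\tag{2}$$

*Consequently, on any interval $I=(0,\overline\alpha]$ there is no δ-Nash equilibrium with $\delta<(1-c)/2-\eta$.*

One exploration level must work for all β at once. This is why the increment $M$ in Lemma 2 has to be independent of β.

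### 4.2 - Game Environment

Write $x=Q^1(H)$ and $y=Q^2(H)$, both in $[0,1]$. Call the outcome HH a *collision*. We will choose an integer $M$ with $c':=1/(M+1)<c$.

Each player's value $Q(Y)$ increases to $c$ almost surely, because Y always has probability bounded away from zero. Call the process *settled* once both of these values are at least $(c+c')/2$. It settles almost surely and then stays settled.

We need levels $c<\ell<h<1$ and positive numbers $p_0,p_1,p_2,\theta$ with the following properties. For either player:

- the greedy action has probability at least $1/2$, and H has probability at least $p_0$;
- if the process is settled and $Q(H)<c'$, then H has probability at most $p_1$;
- if $Q(H)\ge\ell$, then Y has probability at most $p_2$.

In addition we require

$$\theta(1-h)\ge2,\qquad p_1e^\theta+p_2e^{M(\theta+1)}\le\tfrac12,\qquad p_1+(M+1)p_2\le\eta,\tag{3}$$

$$\Lambda:=\ln\frac1{p_0}\,\ln\frac1{1-c}+\ln4\,\ln\frac1{1-h}\;<\;\theta\ln\frac h\ell.\tag{4}$$

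*Case (a).* Take $M=\lfloor1/c\rfloor$. Since

$$\frac1M\ln\frac1c\ge c\ln4>\frac c{1-c}\ge\ln\frac1{1-c},$$

we can fix $\ell$ near $c$ and $h$ near 1 with $M^{-1}\ln(h/\ell)>\ln\frac1{1-c}$. Put $p_0=p_1=p_2=\varepsilon/2$ and $\theta=M^{-1}\ln\frac1{2\varepsilon}-1$. Then (3) and (4) hold for small ε.

*Case (b).* Take $M=\lfloor2/c\rfloor$, so that $c'<c/2$. Put $\ell=1/2$, $h=3/4$ and

$$\theta=\tau c/10,\qquad p_0=\tfrac12e^{-\tau c},\qquad p_1=e^{-\tau c/4},\qquad p_2=e^{-\tau/4}.$$

We have $M\theta\le\tau/5$ and $\ln\frac1{1-c}<0.034<\frac1{10}\ln\frac32$. So (3) and (4) hold for large τ.

None of these choices involves β. Now fix β and define the *patience* of player 2 by

$$\Phi(y)=\min\{m\ge0:(1-\beta)^my<c'\},\qquad \Phi^*=\Phi(1)<\infty,$$

where $0^0=1$. For $\alpha<1$ put $\tilde\alpha=-\ln(1-\alpha)$.

**Lemma 2:** A collision replaces Φ by $\max(\Phi-1,0)$. A round in which player 1 yields raises Φ by at most $M$. The outcome HY leaves Φ unchanged.

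Proof:
Only the outcome YH needs checking. It replaces $y$ by $y'=(1-\beta)y+\beta$. If $m=\Phi(y)$, then

$$(1-\beta)^my'\le(1-\beta)c'+\beta=c'(1+\beta M).$$

Since $(1-\beta)^M(1+\beta M)\le(1-\beta^2)^M<1$, we get $\Phi(y')\le m+M$. ∎

**Lemma 3 (rising):** Put

$$m=\Phi^*+\Big\lceil\frac1{\tilde\alpha}\ln\frac1{1-h}\Big\rceil,\qquad q=4^{-m}\,p_0^{\,\Phi^*+1+\tilde\alpha^{-1}\ln\frac1{1-c}}.$$

From any settled position, the probability that $x\ge h$ after $m$ rounds is at least $q$.

Proof:
Consider the path on which, for $m$ rounds, player 1 holds out and player 2 plays greedily. Player 2 holds out only if $\Phi\ge1$. Once it yields it keeps yielding, because $y$ is unchanged and $Q^2(Y)$ does not decrease. By Lemma 2, the path consists of at most $\Phi^*$ collisions followed by outcomes HY.

After $s$ outcomes HY we have $x\ge1-e^{-\tilde\alpha s}$. Hence $x\ge h$ at the end. Also, H is greedy for player 1 whenever $x>c$, so it is non-greedy in at most $\Phi^*+1+\tilde\alpha^{-1}\ln\frac1{1-c}$ rounds. Each of those rounds follows the path with probability at least $p_0/4$. Every other round does so with probability at least $1/4$. ∎

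**Lemma 4 (falling):** For all small α, from any settled position with $x\ge h$, the probability that $x$ drops below $\ell$ within $N$ rounds is at most

$$(N+1)\,e^{\theta+(\theta+1)\Phi^*}(\ell/h)^{\theta/\tilde\alpha}.$$

Proof:
Let $V=x^{-\theta/\tilde\alpha}e^{(\theta+1)\Phi}$. When $\ell\le x\le h$, one round changes $V$ in one of four ways.

- The outcome HY multiplies $V$ by at most $(1+\alpha(1-h))^{-\theta/\tilde\alpha}$. This factor tends to $e^{-\theta(1-h)}\le e^{-2}$, so it is at most $1/2$ for small α.
- A collision with $\Phi\ge1$ multiplies $V$ by $e^{-1}<1/2$.
- A collision with $\Phi=0$ multiplies $V$ by $e^\theta$. It has probability at most $p_1$.
- A round in which player 1 yields multiplies $V$ by at most $e^{M(\theta+1)}$. It has probability at most $p_2$.

By (3), the conditional expectation of the next value of $V$ is at most $V$.

When $x\ge h$, both the current and the next value of $V$ are at most $B=h^{-\theta/\tilde\alpha}e^{\theta+(\theta+1)\Phi^*}$. Let σ be the first time at which $x<\ell$. Then $\mathbb E V_{\sigma\wedge N}\le(N+1)B$, whereas $V_\sigma\ge\ell^{-\theta/\tilde\alpha}$. Markov's inequality gives the claim. ∎

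**Proof of Theorem 2:**
Take $N=m\lceil1/(\alpha q)\rceil$. Then $\tilde\alpha\ln N\to\Lambda$ as $\alpha\downarrow0$. By (4), the bound in Lemma 4 tends to zero.

For fixed α, the process is settled at time $n-N$ with probability tending to 1 as $n\to\infty$. Given that it is, apply Lemma 3 to successive blocks of $m$ rounds. With probability at least $1-e^{-1/\alpha}$, the value $x$ is at least $h$ at some time in $[n-N,n]$. Applying Lemma 4 from the first such time gives

$$\zeta(\alpha):=\limsup_{n\to\infty}\mathbb P(x_n<\ell)\longrightarrow0\qquad\text{as }\alpha\downarrow0.$$

In the long run, the expected frequency with which player 1 yields is therefore at most $p_2+\zeta(\alpha)$. By Lemma 2, the number of collisions with $\Phi\ge1$ is at most $M$ times the number of rounds in which player 1 has yielded. Collisions with $\Phi=0$ have expected long-run frequency at most $p_1$. In every other round player 1 earns 1. Thus

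$$u_1(\alpha,\beta)\ge1-p_1-(M+1)\big(p_2+\zeta(\alpha)\big),$$

and (2) follows from (3).

By Fatou's lemma, (2) also holds against every mixed strategy of player 2. The game is symmetric, so Lemma 1 applies with $W=1-\eta$ and $S=1+c$. Since $L\le1$, the defect is at least $(1-c)/2-\eta$. ∎

## 5 - Theorem 3: Under ε-greedy exploration, the defect can be arbitrarily close to 1/2 on every compact interval of rates.

The precise claim is as follows. *Fix $\varepsilon\in(0,1)$, $\gamma\in(0,1]$, $\eta>0$ and $I=[\underline\alpha,\overline\alpha]$ with $0<\underline\alpha<\overline\alpha<1$. There is a game with at most three steps per episode whose learning-rate game on $I$ has defect at least $1/2-\eta$.*

Each rate will receive a continuous score. The higher score wins, except that the highest possible score almost always loses to the others. The environment has no memory between episodes, so the learners' own tables must carry out this comparison.

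### 5.1 - Game Setup

Fix a small $w\in(0,1/4]$ and a large integer $k$, and put $K=2k+2$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$, and set

$$Z_\alpha=\sum_{r\ge0}\alpha(1-\alpha)^r\xi_r.$$

This variable is continuous in $\alpha\in I$, has a density bounded by $1/\underline\alpha$, and has variance $\alpha/(12(2-\alpha))$. The variances at the two ends of $I$ differ. So we can fix $z\in(0,1)$ for which the continuous function $\pi(\alpha)=\mathbb P(Z_\alpha>z)$ is not constant on $I$. Define the *score*

$$p(\alpha)=w\left[\frac{\pi(\alpha)}{1-\varepsilon/2}+\frac{1-\pi(\alpha)}{\varepsilon/2}\right]^{-1},\qquad p^*=\max_Ip\le w.$$

The score is also continuous and not constant.

There are $K$ *counter* states, named $A_i$ and $B_{i,1},\dots,B_{i,k}$ for $i=1,2$. The counter $A_i$ *favours* player $i$, and each $B_{i,r}$ favours the opponent of player $i$. Each counter $j$ has three weights in $[0,2]$:

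| counter $j$ | $m_j(0)$ | $m_j(1)$ | $m_j(2)$ |
|---|---|---|---|
| $A_1$ | $1+p^*/(1-2w)$ | 1 | 0 |
| $A_2$ | $1+p^*/(1-2w)$ | 0 | 1 |
| $B_{1,r}$ | 1 | 2 | 0 |
| $B_{2,r}$ | 1 | 0 | 2 |

Finally, let $0<\kappa<\min\{\varepsilon/(8K),\,w/(2K)\}$. We will decrease κ further in Lemma 7.

### 5.2 - Game Environment

Player $i$ owns a *sensor* state $S_i$, a *judge* state $J_i$, and a *shield* state $E_{i,j}$ for each counter $j$. Only the owner of a state has more than one action there. An episode starts at each sensor with probability $w$ and at each judge with probability $1/2-w$. Rewards not mentioned below are zero, and any unassigned transition probability ends the episode.

1. **Counter $j$.** Each player has one action and receives 1. The episode ends.

2. **Shield $E_{i,j}$.** The first action, *stop*, ends the episode. The second, *go*, pays $-2$ to the owner and leads to counter $j$.

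3. **Sensor $S_i$.** The first action, *safe*, ends the episode. The second, *risky*, pays $\xi-z$ to the owner, where ξ is a fresh uniform variable on $[0,1]$. Independently of ξ, it leads to each $E_{i,j}$ with probability $2\kappa m_j(i)/\varepsilon$.

4. **Judge $J_i$.** The actions are the $K$ counters. Action $j$ pays 2 to the owner's opponent if $j$ favours that opponent. With probability κ it leads *directly* to counter $j$, and the owner then receives $-\gamma$. It leads to each shield $E_{i,l}$ with probability $2\kappa(m_l(0)-\mathbf 1_{l=j})/\varepsilon$.

The bound on κ makes these probabilities valid.

At a shield, the owner's value of *stop* is always 0 and its value of *go* is never positive. So *go* is played with probability exactly $\varepsilon/2$, and the owner's maximal value at the shield is always 0. A shield therefore passes visits on to a counter without passing the counter's value back to the owner.

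Give an episode type 0 if it starts at a judge, and type $i$ if player $i$ plays *risky* in it. The remaining episodes visit no counter. An episode of type $t$ visits counter $j$ with probability $\kappa m_j(t)$, whatever the history and whichever action is taken at a judge.

Let $\mathcal G$ be generated by all starting states and all actions and rewards at the sensors. Because of the shields, the owners' values at the sensors are unaffected by the rest of the game. Hence, **given $\mathcal G$, the counter visits in different episodes are independent**, with the probabilities just stated.

Write $N_j(n)$ for the number of visits to counter $j$ in the first $n$ episodes, and $R_t(n)$ for the number of those episodes that have type $t$.

**Lemma 5:** If player $i$ uses the rate $\alpha\in I$, then for every $v>0$,

$$\limsup_n\mathbb P\big(|R_i(n)-np(\alpha)|>v\sqrt n\big)\le C/v^2,$$

where $C$ depends only on $\underline\alpha$, $w$ and ε.

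Proof:
Let $X_m$ be the value of *risky* after it has been played $m$ times. Then $X_0=0$ and $X_m=(1-\alpha)X_{m-1}+\alpha(\xi_m-z)$. Given $\xi_1,\dots,\xi_l$, we can couple $X_m$ to within $2(1-\alpha)^{m-l}$ of a copy of $Z_\alpha-z$. The density bound gives

$$\big|\mathbb P(X_m>0\mid\xi_1,\dots,\xi_l)-\pi(\alpha)\big|\le2(1-\underline\alpha)^{m-l}/\underline\alpha.$$

Expanding the square, it follows that $\mathbb E\big[\big(\sum_{m<r}(\mathbf 1_{X_m>0}-\pi(\alpha))\big)^2\big]=O(r)$.

Given all the $\xi_m$, the waiting times between risky plays are independent and geometric. The success probability is $w(1-\varepsilon/2)$ when $X_m>0$ and $w\varepsilon/2$ otherwise. So the episode $T_r$ of the $r$-th risky play satisfies $\mathbb E[(T_r-r/p(\alpha))^2]=O(r)$. The implied constants depend only on $\underline\alpha,w,\varepsilon$. Now use $\{R_i(n)\ge r\}=\{T_r\le n\}$ and Chebyshev's inequality. ∎

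**Lemma 6:** Let player $i$ use the rate $\alpha\in I$, and put $\lambda=1-\alpha$. Almost surely, for all $j$ and all large $n$, its value $Q_n(J_i,j)$ after $n$ episodes is negative and satisfies

$$\ln|Q_n(J_i,j)|=N_j(n)\ln\lambda+O(\ln n).$$

Proof:
The player's value at counter $j$ is $1-\lambda^{N_j}$. So the target in (1) for the entry $(J_i,j)$ is $-\gamma\lambda^{N_j}$ after a direct transition, and 0 otherwise. Unrolling (1) gives

$$Q_n(J_i,j)=-\gamma\alpha\,\lambda^{N_j(n)-1}\sum_s\lambda^{D(s,n)}.\tag{5}$$

Here $s\le n$ runs over the episodes with a direct transition from $(J_i,j)$. The exponent $D(s,n)$ is the number of plays of $(J_i,j)$ minus the number of visits to $j$ during episodes $s+1,\dots,n$.

For each fixed $s$, the quantity $D(s,n)$ is a sum of $n-s$ terms in $[-1,1]$. Each term has conditional mean at least $\varepsilon/(4K)-2\kappa>0$. By Azuma's inequality and the Borel–Cantelli lemma, there is a constant $C'$ such that almost surely, for large $n$, we have $D(s,n)\ge0$ whenever $n-s\ge C'\ln n$. Hence every exponent in (5) is at least $-C'\ln n$.

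In each episode, a direct transition from $(J_i,j)$ has conditional probability at least $\kappa\varepsilon/(4K)$. After increasing $C'$, almost surely one occurs among the last $C'\ln n$ episodes for all large $n$. Its exponent is at most $C'\ln n$. The sum in (5) therefore lies between $\lambda^{C'\ln n}$ and $n\lambda^{-C'\ln n}$. ∎

Call the most visited counter the *leader*, with ties broken in a fixed order.

**Lemma 7:** If κ is small enough, then the following hold for all $\alpha,\beta\in I$ as $n\to\infty$.

(i) With probability tending to 1, the greedy action at both judges is the leader.

(ii) Suppose that $p(\beta)<p(\alpha)<p^*$ or $p(\alpha)<p(\beta)=p^*$. Then the leader favours player 1 with probability at least $1-1/k-o(1)$. The same holds with the players exchanged.

Proof:
By Lemma 5, the frequencies of types 0, 1 and 2 converge in probability to $1-2w$, $p(\alpha)$ and $p(\beta)$. Hence $N_j(n)/(\kappa n)\to f_j$ in probability, where

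$$f_j=1-2w+\begin{cases}p^*+p(\alpha),&j=A_1,\\ p^*+p(\beta),&j=A_2,\\ 2p(\alpha),&j=B_{1,r},\\ 2p(\beta),&j=B_{2,r}.\end{cases}\tag{6}$$

Given $\mathcal G$, the vector $N(n)$ is a sum of three independent multinomial count vectors. By the central limit theorem, the conditional law of

$$\frac{N(n)-\mathbb E[N(n)\mid\mathcal G]}{\sqrt{\kappa n}}$$

converges weakly, in probability, to that of a centred Gaussian vector $G$. Its covariance is $\operatorname{diag}(f)-\kappa\Gamma$, where

$$\Gamma=(1-2w)\,m(0)m(0)^{\top}+p(\alpha)\,m(1)m(1)^{\top}+p(\beta)\,m(2)m(2)^{\top}.$$

This covariance is positive definite, because $f_j\ge1/2$ and $\|\kappa\Gamma\|\le4K\kappa<1/2$.

For $j\ne l$, the variable $G_j-G_l$ has a continuous distribution function, so the corresponding conditional distribution functions converge uniformly. Therefore $\mathbb P(|N_j(n)-N_l(n)|\le n^{1/4})\to0$, regardless of the conditional means. By Lemma 6, for large $n$ a counter that leads by more than $n^{1/4}$ has the least negative value at both judges. This proves (i).

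If $p(\beta)<p(\alpha)<p^*$, then $A_1$ is the unique maximizer in (6), and it favours player 1.

Now let $p(\alpha)<p(\beta)=p^*$. The maximizers in (6) are $A_2,B_{2,1},\dots,B_{2,k}$, and all of them except $A_2$ favour player 1. For each $r$,

$$\frac{\mathbb E[N_{A_2}(n)-N_{B_{2,r}}(n)\mid\mathcal G]}{\sqrt{\kappa n}}=\sqrt\kappa\cdot\frac{p^*R_0(n)/(1-2w)-R_2(n)}{\sqrt n}.$$

Apply Lemma 5 to $R_2(n)$ and Chebyshev's inequality to the binomial variable $R_0(n)$. The displayed quantity exceeds $\kappa^{1/4}$ with probability at most $C''\sqrt\kappa+o(1)$, where $C''$ does not depend on κ, α or β. Thus

$$\limsup_n\mathbb P(A_2\text{ leads})\le C''\sqrt\kappa+\mathbb P\Big(G_{A_2}+\kappa^{1/4}\ge\max_rG_{B_{2,r}}\Big).$$

In the present case the law of these $k+1$ Gaussian coordinates does not depend on α or β. As $\kappa\downarrow0$ it tends to the law of independent, identically distributed, nondegenerate Gaussians. So the right side tends to $1/(k+1)$, and we fix κ so that it is at most $1/k$. The argument is symmetric in the players. ∎

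**Proof of Theorem 3:**
Let $F_i(n)$ be the probability that the leader before episode $n$ favours player $i$. Then $F_1(n)+F_2(n)=1$. Exactly half of the counters favour each player. By Lemma 7(i), the expected reward of player $i$ at its opponent's judge in episode $n$ is

$$(1-2w)\big[\varepsilon/2+(1-\varepsilon)F_i(n)\big]+o(1).$$

Its own sensor contributes at most $w$ in absolute value. Its remaining rewards arise only in episodes that visit a counter, which have probability at most $2\kappa K\le w$. In such an episode they total $-1$, $1-\gamma$ or $1$. So its expected return in episode $n$ is within $4w+o(1)$ of

$$\varepsilon/2+(1-\varepsilon)F_i(n).$$

In particular $L\le1-\varepsilon+8w$, and we may take $S=1+8w$ in Lemma 1.

Let ν be any mixed strategy of player 2. Since $p$ is continuous and not constant, there are rates $\alpha_m$ whose scores increase strictly to $p^*$. Lemma 7(ii) applies to $(\alpha_m,\beta)$ unless $p(\alpha_m)\le p(\beta)<p^*$. These exceptional sets of β decrease to the empty set, so their ν-measure tends to zero. The same reasoning applies to the other player. We may therefore take

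$$W=\varepsilon/2+(1-\varepsilon)(1-1/k)-4w.$$

By Lemma 1, the defect is at least

$$\frac{(1-\varepsilon)(1/2-1/k)-8w}{1-\varepsilon+8w}.$$

This exceeds $1/2-\eta$ when $k$ is large and $w$ is small. ∎

## 6 - Stability Analysis

Theorem 2 uses rates near zero, and Theorem 3 uses the discontinuity of the greedy choice. Removing both features restores equilibrium.

**Theorem 4:** Under Boltzmann exploration on $I=[\underline\alpha,\overline\alpha]\subset(0,1]$, every episodic game has continuous payoffs $u_i$, and its learning-rate game has an exact mixed Nash equilibrium.

Proof:
Discard unreachable states. Let $d(s)\le d^*$ be the depth of $s$, and let $r^*$ bound the rewards. The pairs of tables with $|Q(s,a)|\le(d^*-d(s)+1)r^*$ form a compact set that (1) preserves. Give this set the norm $\|Q\|=\max2^{d(s)}|Q(s,a)|$, with the maximum taken over both tables. All constants below are uniform in the rates.

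Let $P_0$ be the law of an episode under uniformly random actions. The law of an episode under $Q$ has a density with respect to $P_0$. This density is bounded below by some $\rho>0$ and is uniformly Lipschitz in $Q$. Call a block of episodes *complete* if it updates every entry. For a suitable fixed block length, each block is complete with conditional probability bounded away from zero.

Generate episodes from $Q$, and feed the same episodes to a second pair of tables $Q'$. Depth increases along transitions, so an update leaves the weighted difference at the updated entry at most $(1-\underline\alpha/2)$ times the current distance. Hence the distance never grows, and each complete block contracts it by that factor. It follows that

$$\sum_n\mathbb E\|Q_n-Q'_n\|\le C\|Q-Q'\|.$$

Let $g_n(Q)$ be a given player's expected return in episode $n$, starting from $Q$. Couple the runs from $Q$ and $Q'$ maximally, one episode at a time. By the last display and the Lipschitz property, their episodes ever differ with probability $O(\|Q-Q'\|)$. So all the $g_n$ share one Lipschitz constant $C_1$.

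Given $\eta>0$, choose $m$ so that $m$ episodes made up of complete blocks bring any two starting points within distance η. From every starting point, the law of the first $m$ episodes dominates $\rho^mP_0^{\otimes m}$ restricted to this event. If $\rho'>0$ is the mass of that restricted measure, then

$$\operatorname{osc}g_{n+m}\le\rho'C_1\eta+(1-\rho')\operatorname{osc}g_n,$$

where osc denotes maximum minus minimum. Since η is arbitrary, $\operatorname{osc}g_n\to0$ uniformly in the rates.

Each later function $g_{n'}$ is an average of values of $g_n$. So $g_n(0)$ converges uniformly in the rates, and its limit is $u_i$. Each $g_n(0)$ is continuous in the rates by dominated convergence, and hence so is $u_i$. Finally, a game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg, 1952). ∎

## 7 - Conclusions

The supremum of the defect over episodic games is as follows, for $\gamma\in(0,1]$.

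| Exploration | $I=(0,\overline\alpha]$ | $I=[\underline\alpha,\overline\alpha]$, with $0<\underline\alpha<\overline\alpha<1$ |
|---|---|---|
| ε-greedy | tends to $1/2$ as $\varepsilon\downarrow0$ | $1/2$ for every ε |
| Boltzmann | $1/2$ for every τ | $0$ for every τ |

The lower left entry holds for every τ because rescaling the rewards has the same effect on play as rescaling τ, and the defect is measured relative to the payoff range.

Thus an existence theorem for equilibrium learning rates cannot, in general, improve on the elementary construction of Theorem 1. For ε-greedy learners this remains true on the interval $[1/\sqrt2,\sqrt3/2]$ recommended by Bonsu (2024). By Lemma 1, the failure also appears in finite time: in our examples, any fixed choice of rates, random or not, is far from equilibrium at every sufficiently long horizon.

The results have limitations. The proof of Theorem 2 uses horizons exponential in $1/\alpha$. The game in Theorem 3 is built for the purpose and relies on exact arithmetic, since it compares exponentially small values. Both games are general-sum. We do not know the worst-case defect for zero-sum games, or for one-step games with ε-greedy learners on a compact interval of rates.
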